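# There and Back: Which Hidden Markov Patterns Escape Modularity Dissipation

Claude

*Autonomous unpublished manuscript*

**Abstract.** An information ratchet reads its tape once. It avoids modularity dissipation only if its states predict the pattern it consumes or retrodict the pattern it writes. We ask what changes if the machine may turn around. We consider stationary patterns with finite irreducible hidden Markov models. We allow any classical circuit of local operations that passes a bounded number of states across each cut of the tape and produces the required output distribution exactly.

Such circuits can generate or erase a pattern with vanishing dissipation per symbol if and only if it has an *unambiguous* model, one in which a word and its two end states determine the hidden path. In that case two opposite sweeps of finite-state ratchets suffice, and some patterns need both.

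Converting one structured pattern into another obeys further conservation laws. For nondegenerate models, which include almost all models on two or more symbols, vanishing dissipation forces every Lyapunov exponent to shift by the same amount, namely the work per symbol. As a result, there are uncountably many noisy binary Markov chains no two of which can be efficiently converted, in either direction, by these circuits.

## I. Introduction

Landauer's principle prices a computation by the change in entropy of its data [1]. A machine assembled from local parts generally pays more. Each part sees only the variables it touches, and correlations that it destroys between those variables and the rest are lost as a source of work. Boyd, Mandal, and Crutchfield quantified this *modularity dissipation* and applied it to information ratchets, which process a tape one cell at a time [2]. They showed that a pattern extractor is dissipationless exactly when it is predictive, and that retrodictive generators are dissipationless. Loomis and Crutchfield proved the converse for generators [3].

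Many finitely generated patterns have infinitely many predictive and retrodictive states, so no finite ratchet meets these conditions. One remedy is more memory. Garner's delay buffers reduce the dissipation of generators as the buffer grows [4], and long memory windows do the same for extractors, even quantum ones [5]. All of these machines visit each cell once.

Modularity itself imposes no such rule. A machine could leave notes on the tape, reverse direction, and use them later. Which patterns then become free of dissipation? Does each additional pass free more of them?

The following answers both questions for hidden Markov patterns. It also addresses conversion between two structured patterns, which Ref. [2] leaves as a challenge and for which Ref. [4] leaves open whether a perfect choice of memory always exists.

Section II defines the processors. They are classical circuits with bounded communication across each cut and an exactly prescribed output distribution. They are *efficient* when their dissipation per symbol tends to zero. Section III introduces an integer, the *core rank*, that efficient processors conserve.

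Sections IV and V show that the patterns that can be efficiently generated, and those that can be efficiently extracted, are the same. They are the patterns with an unambiguous model, and two sweeps handle all of them. A second sweep therefore enlarges the class, and a third never does.

Section VI turns to nondegenerate models, which are the typical ones. There, efficient conversion conserves all gaps in the Lyapunov spectrum. A processor can trade work for entropy rate, but it cannot change the rate at which an observer of the pattern forgets.

Several ingredients come from elsewhere. Writing a record and later uncomputing it is Bennett's idea [6]. Pairing a forward automaton with a backward one is the bimachine construction of automata theory [7]. Our finite unions of subspaces adapt the linear hull with which Bell and Smertnig characterized unambiguous weighted automata [8]. The new step is to show that a vanishing dissipation *rate* forces this algebraic structure, whatever the wiring. Invariants of locally reversible circuits are also studied in the theory of mixed-state phases [9]. Those circuits are shallow, whereas a sweep carries information along the whole tape.

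## II. One-Way versus Two-Way Processing

We measure information in nats, work in units of $k_BT$, and entropy production in units of $k_B$. We write $Y_{i:j}=Y_i\cdots Y_{j-1}$.

Throughout, a *process* $P$ is a stationary sequence over a finite alphabet, generated by an irreducible hidden Markov model (HMM) with $d<\infty$ states:
$$T^{(y)}_{st}=\Pr(Y_j=y,\,S_{j+1}=t\mid S_j=s).$$
The stationary state distribution is the row vector $p>0$, and the entropy rate is $h_\mu$. Primes denote the same objects for a second process $P'$.

A *processor* on cells $0,\dots,n-1$ is a finite acyclic circuit with finite-valued wires. Each gate $g$ sits at one cell. It consumes its input wires $Z_g$ and produces its output wires $Z'_g$ through a Markov channel $M_g$. Either set of wires may be empty. The input $Y_j$ enters at cell $j$, and the output $Y'_j$ leaves there. Every other wire runs from one gate to another, so all scratch data must eventually be removed.

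As in Ref. [2], each gate is charged its local Landauer cost, the least work that a local implementation needs:
$$W=\sum_g\big(H[Z_g]-H[Z'_g]\big).$$
Run the gates in any order compatible with the wiring, and let $Z^s_g$ be the other wires present when $g$ acts. The modularity dissipations of the gates sum to
$$\Sigma=\sum_g I[Z_g;Z_g^s\mid Z'_g]=W+H[Y'_{0:n}]-H[Y_{0:n}]. \tag{1}$$
Reference [10] develops such accounting for general circuits.

The *transcript* $\Pi_j$ lists the values of all wires that cross, in either direction, the cut between cells $j-1$ and $j$. The processor has *bandwidth* $N$ if each transcript takes at most $N$ values. For example, $k$ sweeps by $m$-state ratchets, with any finite scratch alphabet, have bandwidth $m^k$. We place no limit on computation within a cell, and gates may depend on position and on $n$.

We say that $P$ *converts efficiently* to $P'$, written $P\rightsquigarrow P'$, if there is a sequence of processors with $n\to\infty$ and one fixed bandwidth such that:

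- an input distributed as $n$ symbols of $P$ gives an output distributed exactly as $n$ symbols of $P'$; and
- $\Sigma/n\to0$.

If $P\not\rightsquigarrow P'$, then for each $N$ there is a $\sigma_N>0$ such that every sufficiently long bandwidth-$N$ processor for the task has $\Sigma\ge\sigma_Nn$.

*Generation* is conversion from the blank tape, and *extraction* is conversion to it. Any IID process can replace the blank one, since single-cell gates interconvert the two without dissipation.

Some bound on bandwidth is needed for the question to have content. A gate that discards $L$ input symbols and writes $L$ output symbols, handing the output model's state to the next such gate, dissipates $O(1/L)$ per symbol. Its bandwidth can be exponential in $L$.

## III. Core Rank: A Conserved Integer

The past and the future each carry evidence about the hidden state at a cut. We record this evidence in a row vector $\alpha_j$, the mixed state of Blackwell [11], and a column vector $\beta_j$:
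$$\alpha_j(s)=\Pr(S_j=s\mid Y_{<j}),\qquad \beta_j(s)=\Pr(S_j=s\mid Y_{\ge j})/p_s .$$
Bayes' rule gives
$$\alpha_{j+1}\propto\alpha_jT^{(Y_j)},\qquad \beta_j\propto T^{(Y_j)}\beta_{j+1}. \tag{2}$$
Past and future are independent given $S_j$. Their joint law therefore has density $\alpha_j\beta_j$ with respect to the product of their marginals, and
$$\Pr(S_j=s\mid Y)=\frac{\alpha_j(s)\beta_j(s)}{\alpha_j\beta_j}. \tag{3}$$

Finite unions of linear subspaces are closed under finite intersection and admit no infinite strictly decreasing chain. So there is a smallest such union that contains $\alpha_0$ almost surely. Call it the *hull* of $\alpha_0$, and let $U^1,U^2,\dots$ be its finitely many maximal subspaces. Define $V^1,V^2,\dots$ in the same way from $\beta_0$.

Let $\operatorname{rank}(U,V)$ be the rank of the pairing $(x,z)\mapsto xz$ on $U\times V$. The *core rank* is
$$r=\max_{i,l}\ \operatorname{rank}(U^i,V^l).$$
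It measures the dependence between past and future that remains after each side has been sorted into finitely many classes. The blank process has $r=1$.

**Result 1.** *If $P\rightsquigarrow P'$, then $r=r'$.*

Applied to the identity processor, this shows that $r$ depends only on the process and not on the chosen model.

The result rests on an identity proved in App. A. At a typical cut of a long efficient processor, the possible runs fall into finitely many classes. In the limit, each class satisfies
$$\alpha\beta=u(\text{left side})\;v(\text{right side})\;\alpha'\beta' \tag{4}$$
for some positive functions $u$ and $v$. An efficient processor can thus reweight each side of a cut separately, but within a class it cannot alter how the two sides interact. Appendix B.1 deduces Result 1.

## IV. Two-Sweep Generators

An HMM is *unambiguous* if no two distinct paths have the same initial state, final state, and emitted word. Unifilar and co-unifilar models are both unambiguous. Any unambiguous model gives an efficient generator, as follows.

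The first sweep moves right and runs the model. Besides $S_j$, the ratchet holds the set $R_j$ of states reachable from $S_0$ along paths that emit $Y_{0:j}$. It starts with $S_0\sim p$ and $R_0=\{S_0\}$. Note that $R_j$ and $Y_j$ determine $R_{j+1}$. Writing configurations as (ratchet; cell), step $j$ is
$$(S_j,R_j\,;\ \text{blank})\ \longmapsto\ (S_{j+1},R_{j+1}\,;\ Y_j,R_j).$$
Only one state of $R_j$ has an edge to $S_{j+1}$ labeled $Y_j$, since two would give two paths from $S_0$ to $S_{j+1}$ with the same word. The gate's input is therefore a function of its output, and its term in Eq. (1) vanishes.

At the right end the ratchet discards $S_n$. It then moves left and collects its notes:
$$(R_{j+1}\,;\ Y_j,R_j)\ \longmapsto\ (R_j\,;\ Y_j).$$
Again the output determines the input. Finally the ratchet discards $R_0=\{S_0\}$. Only the two discards dissipate, so for every tape length
$$\Sigma\le2\ln d. \tag{5}$$

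In particular, any finite $\epsilon$-machine becomes an efficient generator when given a return sweep. This holds even when the process has infinitely many retrodictive states, as can happen [12].

## V. Two-Sweep Extractors

An extractor has the harder job, because it is not told the hidden states. Suppose that $r=1$. Appendix B.2 constructs two finite-valued registers. The first, $X^+_j$, is a fixed function of the past $Y_{<j}$. The second, $X^-_j$, is a fixed function of the future $Y_{\ge j}$. They update deterministically in opposite directions:
$$X^+_{j+1}=\delta^+(X^+_j,Y_j),\qquad X^-_j=\delta^-(Y_j,X^-_{j+1}). \tag{6}$$
Moreover, the pairs $X_j=(X^+_j,X^-_j)$ are the states of an unambiguous HMM for the process.

Assume for the moment that each ratchet starts with the correct register value. The first sweep moves left and annotates the tape:
$$(X^-_{j+1}\,;\ Y_j)\ \longmapsto\ (X^-_j\,;\ Y_j,X^-_{j+1}).$$
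This map is injective and costs no work. The second sweep moves right and erases:
$$(X_j\,;\ Y_j,X^-_{j+1})\ \longmapsto\ (X_{j+1}\,;\ \text{blank}).$$
Its work per step is
$$H[X_j,Y_j,X_{j+1}]-H[X_{j+1}]=H[Y_j,X_{j+1}\mid X_j]=h_\mu. \tag{7}$$
The middle expression is the entropy rate of the model's paths. It equals $h_\mu$ because a word and two end states determine a path. Thus the extractor pays exactly the Landauer rate.

A finite stretch of tape need not reveal the registers with certainty. Appendix B.3 shows that the ratchets can nevertheless lock on to them with boundedly many states, at a total cost $o(n)$. We arrive at the classification.

**Result 2.** *For a process with a finite irreducible HMM, the following are equivalent:*

*(a) It can be generated efficiently.*

*(b) It can be extracted efficiently.*

*(c) Its core rank is one.*

*(d) It has a finite irreducible unambiguous HMM.*

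*When these hold, each task can be done efficiently by two opposite sweeps of finite-state ratchets with a finite scratch alphabet. The generator uses one fixed channel per sweep, apart from its end operations, and obeys Eq. (5). The extractor uses one fixed channel per sweep outside $o(n)$ cells at the ends of the tape.*

Result 1 shows that each of (a) and (b) implies (c). The construction of this section shows that (c) implies (b) and (d). Section IV shows that (d) implies (a).

For a pattern that needs both sweeps, fix distinct $q_a,q_b\in(0,1)$ and concatenate independent blocks
$$0^i\,c\;0^k\,\#.$$
The label $c\in\{a,b\}$ is uniform. Given $c$, the run lengths are independent, each equal to $i\ge0$ with probability $(1-q_c)q_c^i$.

This process has a four-state model whose state records the label and whether it has been emitted yet. Two paths with the same word can separate only on a $\#$, by choosing different labels. After that they can agree only on $0$'s, and they never meet again. The model is therefore unambiguous, and Eq. (5) bounds the *total* dissipation of generation by $2\ln4$.

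However, a reader moving in either direction meets a run of $0$'s before learning its label, and its odds on that label pass through infinitely many values. Appendix B.4 shows that generating or extracting this pattern has a positive dissipation rate at every fixed bandwidth if all wires point the same way.

## VI. Transducers between Structured Patterns

When $r>1$, the tape cannot be efficiently blanked and rewritten. It might still be converted directly into another pattern of the same core rank. Equation (4) strongly restricts this too.

Call an HMM *nondegenerate* if, for every proper subspace of $\mathbb R^d$, each of $\alpha_0$ and $\beta_0$ lies in it with probability zero. Then $r=d$. Appendix C.2 shows that Lebesgue-almost every $d$-state model on two or more symbols is nondegenerate.

Let $s_1\ge\dots\ge s_d$ denote singular values. The model's Lyapunov exponents are
$$\lambda_i=\lim_{L\to\infty}\frac1L\ln s_i\big(T^{(Y_0)}\cdots T^{(Y_{L-1})}\big).$$
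For a stationary ergodic sequence drawn from finitely many invertible matrices, these limits exist almost surely and are finite constants. This is the Furstenberg–Kesten theorem [13] applied to exterior powers.

**Result 3.** *Suppose that $P\rightsquigarrow P'$ and that both processes are given by nondegenerate models. Then $d=d'$ and*
$$\lambda'_i-\lambda_i=\lim_{n\to\infty}\frac Wn\qquad\text{for every }i=1,\dots,d. \tag{8}$$
*Moreover, the laws of the mixed states $\alpha_0$ and $\alpha'_0$ have the same Hausdorff dimension.*

Here the dimension of a law is the least dimension of a Borel set that carries it. The proof is in App. C.1.

Since $\lambda_1=-h_\mu$, the case $i=1$ of Eq. (8) is the Information Processing Second Law [2] holding with equality. The other $d-1$ cases have no counterpart for globally integrated processors. They say that every gap $\lambda_1-\lambda_i$ is conserved. The first gap governs how quickly a Bayesian observer forgets its prior on the hidden state [14].

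For example, take a binary Markov chain that flips with probability $q$, observed through a channel with error probability $\varepsilon$, where $q,\varepsilon\in(0,\frac12)$. Such tapes have been studied as fuel for engines with limited memory [15]. The model is nondegenerate (App. C.2), so $r=2$. No fixed number of finite-state sweeps generates or extracts it efficiently.

Both symbol matrices have determinant $\varepsilon(1-\varepsilon)(1-2q)$, and the logarithm of this number is $\lambda_1+\lambda_2$. The conserved gap is therefore
$$\lambda_1-\lambda_2=-2h_\mu-\ln\big[\varepsilon(1-\varepsilon)(1-2q)\big].$$
It is continuous in the parameters, because $H[Y_{0:L}]/L$ is always within $(\ln2)/L$ of $h_\mu$. It also diverges as $\varepsilon\to0$. Hence this family contains uncountably many patterns, none of which converts efficiently to any of the others.

## VII. Conclusion

The need to predict or retrodict comes from moving in one direction. Once a finite machine may return, both requirements give way to a single time-symmetric one, that the pattern have an unambiguous model. For deciding which hidden Markov patterns can be generated or extracted efficiently, no bounded-bandwidth architecture improves on a single round trip.

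Typical models with two or more states lie outside this class. Their dependence between past and future can be recoded but not removed without dissipation, and the gaps in their Lyapunov spectra survive efficient conversion between nondegenerate models.

Three limitations remain. The general lower bounds use compactness, so they give no numerical value for $\sigma_N$. They assume that the output distribution is exact. Finally, the conditions in Results 1 and 3 are necessary for conversion, but for $r>1$ we do not claim that they are sufficient.

## Appendix A: Dissipation across a Cut

Assume throughout that $P\rightsquigarrow P'$ at bandwidth $N$.

### 1. The reversed processor

We first write $\Sigma$ as a relative entropy between forward and reversed runs, a standard step [16]. Let $\omega$ list the values of all wires. Its law is
$$\mathbb P(\omega)=P(y)\prod_gM_g(z'_g\mid z_g).$$
Let $\mu_g$ and $\mu'_g$ be the laws of $Z_g$ and $Z'_g$. Define the reversed gate by $\widetilde M_g(z\mid z')=\mu_g(z)M_g(z'\mid z)/\mu'_g(z')$, choosing any distribution when $\mu_g'(z')=0$. Running the reversed gates in reverse order gives the law
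$$\widetilde{\mathbb P}(\omega)=P'(y')\prod_g\widetilde M_g(z_g\mid z'_g).$$
On the support of $\mathbb P$ we have $M_g/\widetilde M_g=\mu'_g(z_g')/\mu_g(z_g)$. Equation (1) then gives $D(\mathbb P\,\|\,\widetilde{\mathbb P})=\Sigma$.

Now adjoin hidden paths, using fresh randomness. Draw $S$ from its posterior given $Y_{0:n}$, and $S'$ from its posterior given $Y'_{0:n}$. Adjoin $S'$ to the reversed run by the same rule. The two laws of $(\omega,S')$ still have relative entropy $\Sigma$.

The forward law of $(\omega,S)$ is a product of factors attached to single cells. The factors on the two sides of cut $j$ share only $(\Pi_j,S_j)$. So under $\mathbb P$ the two sides are independent given $(\Pi_j,S_j)$. In the same way, under $\widetilde{\mathbb P}$ they are independent given $(\Pi_j,S'_j)$.

Let the column $C_j$ consist of $S'_j$, $S'_{j+1}$, and all wires that begin at, end at, or pass over cell $j$. The chain rule gives $\Sigma=\sum_jD_j$, where
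$$D_j=\mathbb E\,D\big(\mathbb P(C_j\mid C_{<j})\,\big\|\,\widetilde{\mathbb P}(C_j\mid C_{<j})\big)\ge0 .$$
The conditional independence under $\widetilde{\mathbb P}$ implies
$$\begin{aligned}\sum_{i=j}^{j+L-1}D_i&=\mathbb E\,D\big(\mathbb P(C_{j:j+L}\mid C_{<j})\,\big\|\,\widetilde{\mathbb P}(C_{j:j+L}\mid\Pi_j,S'_j)\big)\\&\ge I[C_{<j};C_{j:j+L}\mid\Pi_j,S'_j].\end{aligned}\tag{A1}$$
Expectations and mutual informations here refer to $\mathbb P$.

### 2. Passing to an infinite tape

Choose $\ell_n\to\infty$ with $\ell_n/n\to0$ and $\ell_n\Sigma/n\to0$. By averaging, the $n$-cell processor has a window of $2\ell_n$ cells on which the sum of the $D_j$ is $o(1)$. Move the origin to the center of that window, and label each transcript's values by $1,\dots,N$.

Along a subsequence, all finite-dimensional distributions of $(S_j,Y_j,\Pi_j,Y'_j,S'_j)_j$ converge. The limit is a law on bi-infinite sequences. It need not be stationary, but its marginals $(S,Y)$ and $(S',Y')$ are the two stationary models.

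Put $A_j=(Y_{<j},Y'_{<j})$ and $B_j=(Y_{\ge j},Y'_{\ge j})$. At every cut $j$ the limit has two properties:

(i) $A_j$ and $B_j$ are independent given $(\Pi_j,S_j)$, and also given $(\Pi_j,S'_j)$.

(ii) $\Pr(S_j\mid A_j,B_j,\Pi_j)=\Pr(S_j\mid Y)$ and $\Pr(S'_j\mid A_j,B_j,\Pi_j)=\Pr(S'_j\mid Y')$.

For (i), truncate $A_j$ and $B_j$ to $L$ cells each. In the finite processors, the first conditional mutual information is zero. The second tends to zero by Eq. (A1). Both are continuous functions of a finite-dimensional distribution, so both vanish in the limit for every $L$.

For (ii), fix $s$ and set
$$e_L=\big\|\Pr(S_0=s\mid Y)-\Pr(S_0=s\mid Y_{-L:L})\big\|_2 .$$
Martingale convergence gives $e_L\to0$. Let $\phi$ be a function of $\Pi_j$ and finitely many input and output symbols, with $|\phi|\le1$.

In a finite processor, we may replace $\mathbf 1\{S_j=s\}$ in $\mathbb E[\phi\,\mathbf 1\{S_j=s\}]$ by its posterior given the whole input tape. For large $n$, that posterior is within $e_L$, in $L^2$ norm, of the posterior given $Y_{j-L:j+L}$. Hence
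$$\big|\mathbb E[\phi\,\mathbf 1\{S_j=s\}]-\mathbb E[\phi\,\Pr(S_j=s\mid Y_{j-L:j+L})]\big|\le e_L .$$
Let $n\to\infty$ and then $L\to\infty$. The primed statement follows identically, because the output has exactly the law $P'$.

### 3. The cut identity

Fix a cut and drop its index. The precise form of Eq. (4) is the following.

**Cut identity.** *There are at most $K=Ndd'$ events $\Omega_k$, each of positive probability, whose union has probability one and which have these properties. The law of $(A,B)$ restricted to $\Omega_k$ has the same null sets as a product measure $\xi_k\otimes\eta_k$. Almost surely on $\Omega_k$,*
$$\alpha\beta=u_k(A)\,v_k(B)\,\alpha'\beta',\qquad u_k,v_k>0. \tag{A2}$$

For $k=(\pi,s,t)$, take
$$\Omega_k=\{\Pi=\pi,\ \ \alpha(s)\alpha'(t)>0,\ \ \beta(s)\beta'(t)>0\},$$
and omit the null events. Almost every outcome lies in the event indexed by $(\Pi,S,S')$.

Let $m_k$ be the law of $(A,B)$ restricted to $\Omega_k$. By (ii) and Eq. (3), restricting further to $\{S=s\}$ or to $\{S'=t\}$ gives, respectively,
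$$\frac{\alpha(s)\beta(s)}{\alpha\beta}\,m_k\qquad\text{and}\qquad\frac{\alpha'(t)\beta'(t)}{\alpha'\beta'}\,m_k .$$
Apart from fixing $\Pi$, the event $\Omega_k$ imposes one condition on $A$ and one on $B$. So by (i) both measures are products, say $\xi_k\otimes\eta_k$ and $\xi'_k\otimes\eta'_k$.

Both displayed densities are strictly positive, so both products have the same null sets as $m_k$. Their corresponding factors then have the same null sets as each other, and
$$\frac{\alpha'(t)\beta'(t)}{\alpha(s)\beta(s)}\cdot\frac{\alpha\beta}{\alpha'\beta'}=\frac{d\xi'_k}{d\xi_k}(A)\,\frac{d\eta'_k}{d\eta_k}(B).$$
This rearranges to Eq. (A2). Note that $\xi_k$ and $\eta_k$ are absolutely continuous with respect to the laws of $A$ and $B$.

## Appendix B: Generators and Extractors

### 1. Conservation of core rank

We repeatedly use the fact that a real subspace contained in a finite union of subspaces lies in one of them.

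**Covering criterion.** *Suppose that $(\alpha,\beta)$ lies almost surely in a finite union of products of subspaces $E_m\times F_m$, each with $\operatorname{rank}(E_m,F_m)\le\rho$. Then $r\le\rho$.*

To see this, draw the past and the future independently. Their true joint law has density $\alpha\beta$, so almost every independent pair is either covered or has $\alpha\beta=0$. In the second case the nonnegative vectors $\alpha$ and $\beta$ have disjoint supports. Such pairs lie in finitely many products of coordinate subspaces of rank zero, which we add to the cover.

Sort the pasts by the index set $\mathcal I=\{m:\alpha\in E_m\}$, and the futures by $\mathcal J=\{m:\beta\in F_m\}$. Keep only classes of positive probability. The subspaces $\bigcap_{m\in\mathcal I}E_m$ cover $\alpha$ almost surely, so each $U^i$ lies in one of them. Likewise each $V^l$ lies in some $\bigcap_{m\in\mathcal J}F_m$.

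These two classes occur together with positive probability under independent sampling, so $\mathcal I$ and $\mathcal J$ share an index $m$. Then $U^i\times V^l\subseteq E_m\times F_m$, which proves the criterion.

Now suppose that $P\rightsquigarrow P'$. Consider any event
$$\Omega_k\cap\{\alpha'\in U'^{\,i},\ \beta'\in V'^{\,l}\}$$
of positive probability. On it, the law of $(A,B)$ still has the null sets of a product $\xi\otimes\eta$. Equation (A2) gives functions $f_m$ and $g_m$ with
$$\alpha\beta=\sum_{m=1}^{r'}f_m(A)\,g_m(B)\qquad(\xi\otimes\eta)\text{-almost everywhere}.$$
Let $E$ be the smallest subspace containing $\alpha$ $\xi$-almost everywhere. Let $F$ be the smallest containing $\beta$ $\eta$-almost everywhere.

Map $x\in E$ to the function $x\beta$ of $B$, taken modulo $\eta$-null sets. By Fubini's theorem, a spanning subset of $E$ is sent into the span of the $g_m$. The kernel of the map consists exactly of the $x$ that annihilate $F$. Hence $\operatorname{rank}(E,F)\le r'$.

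These finitely many products $E\times F$ cover $(\alpha,\beta)$ almost surely, so $r\le r'$. The cut identity is symmetric in the two processes, so also $r'\le r$. This proves Result 1.

### 2. The two registers

Let $\mathcal H=\bigcup_iU^i$ and fix a symbol $y$. Whenever $\alpha_0T^{(y)}\ne0$, the symbol $y$ has positive probability given the past. If it occurs, then $\alpha_1\propto\alpha_0T^{(y)}$. Since $\alpha_1\in\mathcal H$ almost surely, it follows that $\alpha_0T^{(y)}\in\mathcal H$ almost surely.

The preimage of $\mathcal H$ under $T^{(y)}$ is a finite union of subspaces, so by minimality it contains $\mathcal H$. As in Ref. [8], we can therefore choose a transition function with
$$U^i\,T^{(y)}\subseteq U^{\delta^+(i,y)} .$$
Extend $\delta^+$ to sets of indices and to words.

Let $J_j=\{i:\alpha_j\in U^i\}$. Equation (2) gives $\delta^+(J_j,Y_j)\subseteq J_{j+1}$. The nonempty finite sets $\delta^+(J_{j-m},Y_{j-m:j})$ thus decrease with $m$ and eventually stabilize. Define $X^+_j$ to be their final value. It is a fixed function of $Y_{<j}$, it is a nonempty subset of $J_j$, and it obeys Eq. (6). The mirror construction with $\beta_j$ and the $V^l$ gives $X^-_j$.

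Fixing $X_j$ imposes one condition on the past and one on the future. It also confines $(\alpha_j,\beta_j)$ to a single product $U^i\times V^l$. If $r=1$, the density $\alpha_j\beta_j$ factorizes there. So past and future are independent given $X_j$.

Given $X_j$, Eq. (6) makes $(X_{<j},Y_{<j})$ a function of the past and $(X_{>j},Y_{\ge j})$ a function of the future. These too are conditionally independent, so the $X_j$ are the states of a stationary HMM for $Y$.

On its states of positive probability this model is irreducible, because $X$ is a stationary function of the ergodic process $Y$. It is unambiguous because, given a word, the initial state determines every $X^+$ along the path and the final state determines every $X^-$.

### 3. Locking on

Cover showed that a time-varying rule with fixed finite memory can test hypotheses with vanishing error [17]. We use a variant of that idea.

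Fix $\epsilon>0$. By martingale convergence, for every large $m$ there are a word $w$ of length $m$ and positive probability, and a value $x$, such that
$$c:=\Pr(X^+_m=x\mid Y_{0:m}=w)>1-\epsilon .$$
Choose $m$ coprime to the period of the hidden chain, so that $Y$ is ergodic under the $m$-step shift.

The ratchet compares successive blocks of length $m$ with $w$. Two states suffice for this, since its channel may depend on position. It accepts each match independently with probability $\theta$. At the first acceptance it sets its register to $x$, and from then on it follows $\delta^+$.

Call a match *good* if the true register equals $x$ at its end. By the ergodic theorem there are almost surely infinitely many matches, and the good ones have limiting frequency $c$. The first accepted match is the $i$th with probability $\theta(1-\theta)^{i-1}$.

Cesàro convergence implies Abel convergence. By dominated convergence, the probability that the accepted match is good therefore tends to $c$ as $\theta\to0$. Fix $\theta$ small and then $\ell$ large. After $\ell$ cells the ratchet holds $X^+_\ell$ with probability at least $1-\epsilon$. If it has accepted nothing by then, it adopts an arbitrary value. The same construction works for $X^-$, and we take a common $\ell$.

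In the extractor of Sec. V, the first sweep locks on to $X^-$ over the last $\ell$ cells. The second locks on to $X^+$ over the first $\ell$ cells, and reads $X^-_\ell$ from the note in cell $\ell-1$. It blanks every cell in all cases, so the output is exact.

With probability at least $1-2\epsilon$, all gates outside the two end regions see their ideal values. All alphabets are bounded independently of $\epsilon$ and $n$. Equation (7), continuity of entropy, and $H[Y_{0:n}]\ge nh_\mu$ now give
$$\Sigma\le n\,f(\epsilon)+O(\ell),$$
where $f(\epsilon)\to0$ as $\epsilon\to0$. Letting $\epsilon\to0$ slowly enough that $\ell=o(n)$ yields $\Sigma=o(n)$.

### 4. One-way processors

Suppose that all wires between cells point right. Merge the gates of cell $j$ into one channel from $(\Pi_j,Y_j)$ to $(\Pi_{j+1},Y'_j)$. This cannot increase the work, because modularity dissipation is nonnegative. Write $Y$ for the pattern in both tasks. Telescoping gives
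$$\begin{aligned}\Sigma^{\rm ext}&\ge\sum_j\big(H[Y_j\mid\Pi_j]-H[Y_j\mid Y_{0:j}]\big),\\ \Sigma^{\rm gen}&\ge\sum_j\big(H[Y_j\mid Y_{j+1:n}]-H[Y_j\mid\Pi_{j+1}]\big).\end{aligned}$$
In an extractor, $\Pi_j$ and $Y_j$ are independent given $Y_{0:j}$. In a generator, $Y_j$ and $Y_{j+1:n}$ are independent given $\Pi_{j+1}$. The two summands therefore equal, respectively,
$$\mathbb E\,D\big(\Pr(Y_j\mid Y_{0:j})\,\|\,\Pr(Y_j\mid\Pi_j)\big),\qquad \mathbb E\,D\big(\Pr(Y_j\mid\Pi_{j+1})\,\|\,\Pr(Y_j\mid Y_{j+1:n})\big).$$

Consider the pattern of Sec. V. After any past ending in $\#0^i$, the odds of $a$ against $b$ as the next symbol are $(q_a/q_b)^i(1-q_a)/(1-q_b)$. For $i=0,\dots,N$ this gives $N+1$ distinct next-symbol distributions. Let $\Delta>0$ be the least total variation distance between them.

The distribution $\Pr(Y_j\mid\Pi_j)$ takes at most $N$ values. So one of the $N+1$ distributions is at distance at least $\Delta/2$ from all of those values. By Pinsker's inequality, each extraction summand with $j>N$ is at least
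$$\tfrac12\Delta^2\min_{i\le N}\Pr(\#0^i)>0 .$$
The pattern is invariant under reflection. The same bound thus holds for generation away from the right end, and for both tasks with leftward wires.

## Appendix C: Lyapunov Spectra

### 1. Conservation

Let both models be nondegenerate. Result 1 gives $d=d'$. Every nonzero $T^{(y)}$ is invertible, since $\alpha_1$ lies in its row space with positive probability. The same holds for the primed model. We work in the limit law of App. A.

*Mixed states are related linearly.* Fix a cut and an event $\Omega_k$. For $\eta_k$-almost every $b$, Eq. (A2) with $B=b$ holds $\xi_k$-almost everywhere. By nondegeneracy we can choose such values $b_1,\dots,b_d$ for which the $\beta'(b_i)$ form a basis. Using these vectors as columns, set
$$Q=\big[\beta(b_i)\big]_i\ \big[v_k(b_i)\beta'(b_i)\big]_i^{-1}.$$
Then $\alpha Q=u_k\alpha'$ almost surely on $\Omega_k$. The matrix $Q$ is invertible, since $\alpha'$ lies in its row space with positive probability.

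At each cut there is thus a random invertible matrix $Q_j$, taking at most $K$ values, with
$$\alpha'_j\propto\alpha_jQ_j. \tag{C1}$$
Invertible projective maps preserve Hausdorff dimension. Equation (C1) sends any set carrying one mixed-state law to a finite union of such images carrying the other. The two dimensions therefore agree.

*Matrix products are related.* Write $\mathbf T_L=T^{(Y_0)}\cdots T^{(Y_{L-1})}$, and define $\mathbf T'_L$ likewise. Equations (2) and (C1) give
$$\alpha_0\mathbf T_LQ_L\ \propto\ \alpha'_L\ \propto\ \alpha_0Q_0\mathbf T'_L .$$
So $\alpha_0$ is a left eigenvector of $\mathbf T_LQ_L(Q_0\mathbf T'_L)^{-1}$, a random matrix with finitely many values. The real eigenvectors of a nonscalar matrix lie in finitely many proper subspaces. By nondegeneracy, this matrix is almost surely scalar. That is,
$$\mathbf T'_L\propto Q_0^{-1}\,\mathbf T_L\,Q_L. \tag{C2}$$

*The matrices $Q_j$ do not degenerate.* We claim that the condition numbers $\kappa(Q_j)=s_1(Q_j)/s_d(Q_j)$ are bounded in probability, uniformly in $j$.

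Suppose not. Since each $Q_j$ has at most $K$ values, there are a constant $c>0$, cuts $j_m$, and fixed matrices $G_m$ of norm one, such that $\kappa(G_m)\to\infty$ and
$$\Pr(\alpha'_{j_m}\propto\alpha_{j_m}G_m)\ge c .$$
Pass to a subsequence with $G_m\to G$. The limit is nonzero and singular. By nondegeneracy, choose $\tau>0$ with $\Pr(\|\alpha_0G\|<\tau)<c/2$.

The laws of $\alpha_j$ and $\alpha'_j$ do not depend on $j$, and both vectors have norm at most one. So for large $m$, with probability at least $c/2$, the vector $\alpha'_{j_m}$ lies within $2\|G_m-G\|/\tau$ of the row space of $G$. Letting $m\to\infty$ shows that $\alpha'_0$ lies in this proper subspace with probability at least $c/2$. This contradicts nondegeneracy and proves the claim.

*Exponents.* By Eq. (C2), the ratios $s_i/s_1$ for $\mathbf T_L$ and $\mathbf T'_L$ agree within a factor $\kappa(Q_0)\kappa(Q_L)$. Take logarithms, divide by $L$, and pass to the limit in probability. This gives
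$$\lambda_i-\lambda_1=\lambda'_i-\lambda'_1 .$$
The matrices are nonnegative and $p>0$, so $\|\mathbf T_L\|$ is within constant factors of the word probability $p\,\mathbf T_L\mathbf 1$. The Shannon–McMillan–Breiman theorem then gives $\lambda_1=-h_\mu$, and likewise $\lambda_1'=-h'_\mu$. Finally, Eq. (1) gives $W/n\to h_\mu-h'_\mu$. This proves Result 3.

### 2. Nondegenerate models

Suppose that every $T^{(y)}$ is invertible with positive entries. Suppose also that the matrices are *strongly irreducible*: no finite nonempty family of proper nonzero subspaces is permuted by all of them. Then the model is nondegenerate, by the following version of an argument of Furstenberg [18].

Let $\nu_s$ be the law of $\alpha_0$ given $S_0=s$. For each subspace $E$, stationarity and Eq. (2) give
$$\nu_t(E)=\sum_{s,y}\frac{p_sT^{(y)}_{st}}{p_t}\ \nu_s\big(E\,(T^{(y)})^{-1}\big).$$
The weights are positive and sum to one.

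Suppose that some proper subspace has positive mass under some $\nu_s$, and let $k$ be the least dimension of such a subspace. Distinct $k$-dimensional subspaces then have null intersections. So among these subspaces, $\nu_t(E)$ attains its maximum, and does so at only finitely many pairs $(t,E)$.

By the displayed equation, the maximizing subspaces are permuted by every $(T^{(y)})^{-1}$. This contradicts strong irreducibility.

For $\beta_0$ the corresponding equation is $\nu_s(F)=\sum_{y,t}T^{(y)}_{st}\,\nu_t\big((T^{(y)})^{-1}F\big)$. The same argument applies after taking annihilators.

*Almost all models qualify.* Positivity and invertibility hold almost everywhere. Each member of a finite permuted family would be invariant under the $m$th powers of $T^{(0)}$ and $T^{(1)}$, for some $m$. This is impossible if those powers generate the full matrix algebra.

For each $m$, generating the full algebra is a nonempty Zariski-open condition, so some positive tuple of matrices satisfies it. The condition is unchanged by scaling and by simultaneous conjugation. By the Perron–Frobenius theorem, these operations turn any positive tuple into an HMM. Positive HMMs form an open subset of an affine space, so the condition holds for almost all of them. Intersecting over $m$ proves the claim.

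*The noisy Markov chain qualifies.* Its matrices are
$$T^{(0)}=\begin{pmatrix}1-\varepsilon&0\\0&\varepsilon\end{pmatrix}\begin{pmatrix}1-q&q\\q&1-q\end{pmatrix},\qquad T^{(1)}=\begin{pmatrix}\varepsilon&0\\0&1-\varepsilon\end{pmatrix}\begin{pmatrix}1-q&q\\q&1-q\end{pmatrix}.$$
Each has two distinct positive eigenvalues, so a finite permuted family of lines must consist of common eigenlines. Such a line is also an eigenline of the nonscalar diagonal matrix $T^{(0)}(T^{(1)})^{-1}$, and hence is a coordinate axis. A matrix with positive entries preserves neither axis.
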